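# Piecewise Linear Homeomorphisms: How Much Data Graph Intersection Needs in the Smooth Convex Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph intersection (GI) algorithm of Groff, Koditschek and Khargonekar fits an $n$ cell piecewise linear function either to a known function ("approximation") or to $N$ samples of it ("estimation"). We ask how large $N$ must be for the second version to behave like the first. We answer up to constant factors for noiseless samples of a $C^4$ homeomorphism with positive first and second derivatives, a smoothly graded initial partition, and large $n$. We show that i) for independent uniform inputs with $N\gg n^{5/2}$, with high probability the estimation version follows the approximation version at every iteration and stops with asymptotically optimal error; ii) for $n\log^{10}n\le N\le cn^{5/2}$, with high probability no knot ever moves more than $O(\log^2 n)$ cell widths, and the error keeps its initial value to leading order; and iii) for equally spaced inputs the threshold is $n^2$.

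## 1 Introduction

Piecewise linear homeomorphisms are useful approximants when a learned function must later be inverted. Groff, Koditschek and Khargonekar [1] train them with the GI algorithm, which fits a least squares line on each cell and then moves each knot to the point where the two adjacent lines cross. Their experiments use a finite data set, while their convergence theorem assumes access to the function itself. The link between the two is the intuition that a large enough data set acts like the function.

In this paper we determine how large is large enough, for smooth convex targets. A line has two parameters, so one might expect a slowly growing number of noiseless points per cell to suffice. That many points do determine each line accurately. However, GI needs on the order of $n^{3/2}$ random points *per cell* before it can redistribute its knots. With fewer, it can stop far from the optimum, even though the same data support a fixed point of asymptotically optimal error.

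The exponent is suggested by the collective pinning heuristic of Larkin and Ovchinnikov [2]. Let $m=N/n$ and measure lengths in cells. Each knot feels a force of order $1/n$ toward the optimum, and a sampling force of order $m^{-1/2}$ that is frozen because the data are reused. Over $L$ knots the sampling force averages to $(mL)^{-1/2}$, while bending that stretch by one cell takes a force $L^{-2}$. These balance at $L=m^{1/3}$, where both equal $m^{-2/3}$. This matches $1/n$ when $N=n^{5/2}$. We prove both sides of this prediction.

### 1.1 Background Literature

The convergence theorem of [1] is local and concerns piecewise linear targets in the approximation version; see [3] for a multidimensional relative. Baines [4] proposed a closely related node moving algorithm for a known function, and Tourigny and Baines [5] analyzed its convergence. Barrow and Smith [6] found the asymptotically optimal free knot error, and Barrow et al. [7] proved eventual uniqueness of the best approximant for smooth targets with $f''>0$. These results do not address sampling.

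For convex data, GI is close to the least squares partition method of Magnani and Boyd [8]. Ghosh et al. [9] give finite sample guarantees for that method when the target is itself a maximum of affine functions and the initialization is near it. Here the target is curved, and knots must travel across order $n$ cells. Lederman et al. [10] show that $k$-means can freeze at its initialization in high dimension with high noise. The freezing found here occurs in one dimension without noise.

We borrow three ideas from the study of interfaces in random media: order preservation [11], pinning by stationary barriers [12], and growing a barrier by choosing among continuations so that its slope performs a random walk with drift [13]. In our problem the force on a knot depends on three knots, and all knots sample the same medium. The favorable choice must therefore be made between two dependent paths of about $m^{1/3}$ steps each (Lemma 4).

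## 2 Graph Intersection Algorithm

### 2.1 Notation

Throughout, $f$ is a $C^4$ homeomorphism of $[0,1]$ with $f'>0$ and $\mu:=f''>0$. A partition vector $0=q_0<\dots<q_n=1$ has cells $Q_i=(q_{i-1},q_i]$ of widths $h_i$. We write $\nabla z_i=z_i-z_{i-1}$ and $\Delta z_i=z_{i+1}-2z_i+z_{i-1}$. The initial partition is
$$q_i^0=\varphi(i/n),$$
where $\varphi$ is a fixed $C^2$ homeomorphism of $[0,1]$ with $\varphi'>0$.

The data are the pairs $(X_j,f(X_j))$, $1\le j\le N$. They are *random* if the $X_j$ are independent and uniform on $[0,1]$, and *equally spaced* if $X_j=(j-\frac12)/N$. Put $\Lambda=\log N$. Constants, including those in $O(\cdot)$, depend only on $f$ and $\varphi$.

Define
$$A=\int_0^1\mu^{2/5},\qquad Y(x)=\frac1A\int_0^x\mu^{2/5},\qquad J(\varphi)=\frac1{720}\int_0^1\mu(\varphi(s))^2\varphi'(s)^5\,ds .$$
By Jensen's inequality $J(\varphi)\ge J_*:=A^5/720$, with equality only for $\varphi=Y^{-1}$. The least squared $L_2$ error of a continuous $n$ cell piecewise linear approximant is $(J_*+o(1))n^{-4}$ [6].

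### 2.2 Algorithm

Iteration $t$ consists of the following steps.

1. Fit a least squares line $l_i$ on each cell of $q^t$. The estimation version uses the data in the cell, and the approximation version uses $f$ and Lebesgue measure.
2. For $0<i<n$, let $q_i^{t+1}$ be the abscissa at which $l_i$ and $l_{i+1}$ meet.
3. Output the piecewise linear function $f^t$ through $(0,0)$, these intersection points, and $(1,1)$.

A run is *well defined* if the lines and their intersections are always unique and the knots stay ordered. The "Special Rules" of [1] handle parallel lines and disordered knots; we will not need them. A run *stops* when $q^{t+1}=q^t$. Its normalized error is $E^t=n^4\|f-f^t\|_{L_2}^2$.

### 2.3 Analytical Results for the G.I. Estimation Problem

Above the threshold, the two versions produce nearly the same cells at every iteration.

**Theorem 1** *Let $f,\varphi$ be as in §2.1. Put $\eta=n^{-1/4}+(n^{5/2}/N)^{1/2}$ for random data and $\eta=n^{-1/4}+n^2/N$ for equally spaced data. There are $C,\eta_0>0$ such that, if $\eta\le\eta_0$, the following holds, with probability at least $1-1/n$ in the random case. Both versions are well defined, and their cell widths $h_i^t$ and $\tilde h_i^t$ satisfy*
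$$\sup_t\max_i\,|h_i^t/\tilde h_i^t-1|\le C\eta .$$
*The estimation version stops, and its final error satisfies $|E^t-J_*|\le C\eta$.*

Below the threshold, further iteration achieves nothing to leading order.

**Theorem 2** *Let $f,\varphi$ be as in §2.1. There are $c,C>0$ such that the following holds for large $n$. If the data are random and $n\log^{10}n\le N\le cn^{5/2}$, then with probability at least $1-1/n$ the estimation version is well defined, stops, and satisfies*
$$\sup_t\max_i|q_i^t-q_i^0|\le \frac{C\log^2n}{n},\qquad \sup_t|E^t-J(\varphi)|\le\frac C{\log n}.$$
*If the data are equally spaced and $n\log^{10}n\le N\le cn^2$, the same conclusions hold with certainty, and $q^t=q^1$ for all $t\ge1$.*

For example, take $f(x)=(e^{10x}-1)/(e^{10}-1)$ and a uniform initial partition. Then $J(\varphi)/J_*\approx56$, so crossing the threshold divides the final squared error by about 56 for large $n$. On the other hand, Theorem 2 with $\varphi=Y^{-1}$ shows that $n\log^{10}n$ points already support an asymptotically optimal fixed point. The extra data are needed only to reach it.

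### 2.4 A Single Iteration

Fix a large constant $B$. Call a cell *regular* if its width lies in $(1/(Bn),B/n)$, and a partition regular if all its cells are. Let $\nu=N^{-1}\sum_j\delta_{X_j}-dx$. In this section we assume
$$|\nu(I)|\le\varepsilon/n\quad\text{for all intervals with }|I|\le B/n,\qquad 1/n\le\varepsilon\le\varepsilon_0, \tag{1}$$
where $\varepsilon_0$ is a small constant. The approximation version is the case $\nu=0$, $\varepsilon=1/n$. For equally spaced data we may take $\varepsilon=n/N+1/n$.

For random data, apply Bernstein's inequality to the intervals with endpoints in $N^{-1}\mathbb Z$. With probability at least $1-N^{-5}$,
$$|\nu(I)|\le C\big(\sqrt{|I|\Lambda/N}+\Lambda/N\big)\quad\text{for every interval }I. \tag{2}$$
We may then take $\varepsilon=C\sqrt{n\Lambda/N}+1/n$. We will repeatedly use integration by parts in the form
$$\Big|\int_I\psi\,d\nu\Big|\le(\sup|\psi|+\operatorname{Var}\psi)\sup_{I'\subset I}|\nu(I')|, \tag{3}$$
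where $\operatorname{Var}$ is total variation and $I'$ ranges over subintervals.

On an interval $I$, let $s$ be the affine coordinate running from 0 to 1. Put $p(s)=6s^2-6s+1$ and
$$U(I)=\int_I(3s-1)p(s)\,d\nu,\qquad V(I)=\int_I(2-3s)p(s)\,d\nu .$$
For adjacent cells $I_-=(x_-,x]$ and $I_+=(x,x_+]$, with widths $h_\pm$ and fitted lines $l_\pm$, let $T=T(x_-,x,x_+)$ be the abscissa of the intersection.

**Lemma 1** *The line $l$ fitted on a regular cell of width $h$ with an endpoint at $x$ satisfies*
$$f-l=\tfrac1{12}\mu(x)h^2\big(p(s)+O(\varepsilon)\big),\qquad -1\le s\le2, \tag{4}$$
*wherever $f$ is defined. For two adjacent regular cells, with $\rho=\varepsilon|h_+-h_-|+\varepsilon^2/n$,*
$$6(T-x)=h_+-h_-+\frac{2\mu'(x)}{5\mu(x)}h_+^2+U(I_-)-V(I_+)+O(\rho), \tag{5}$$
$$6\big(Y(T)-Y(x)\big)=Y(x_-)-2Y(x)+Y(x_+)+Y'(x)\big(U(I_-)-V(I_+)\big)+O(\rho). \tag{6}$$

*Proof.* Evaluate $\mu$ and $\mu'$ at $x$. Let $\tilde l$ be the $L_2$ fit on the cell and let $e=f-\tilde l$. Taylor's theorem gives $e=\mu h^2p/12$, up to a term whose supremum and variation are $O(h^3)$.

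The line $l-\tilde l$ is the fit to $e$ on the data. By (3), the normalized empirical Gram matrix of $1,\sqrt3(2s-1)$ is the identity plus $O(\varepsilon)$. Since $e$ is orthogonal to affine functions under Lebesgue measure, the normal equations give
$$(l-\tilde l)(s_0)=\frac{\mu h}{12}\int_Ip(s)\big(1+3(2s_0-1)(2s-1)\big)\,d\nu+O(\varepsilon^2h^2).$$
This proves (4). The main term is $\mu hU/6$ at $s_0=1$ and $\mu hV/6$ at $s_0=0$.

One more Taylor term gives $e_\pm(x)=\mu h_\pm^2/12\pm\mu'h_\pm^3/30+O(n^{-4})$. Hence
$$l_-(x)-l_+(x)=\frac{\mu(h_+^2-h_-^2)}{12}+\frac{\mu'(h_+^3+h_-^3)}{30}+\frac{\mu\,(h_-U(I_-)-h_+V(I_+))}6+O(\varepsilon^2n^{-2}).$$
By (4), the slope of $l_+-l_-$ is $\frac12\mu(h_-+h_+)(1+O(\varepsilon))$. Dividing, and using $U,V=O(\varepsilon/n)$, gives (5). Expanding $Y$ about $x$ gives (6), because $Y''/Y'=2\mu'/(5\mu)$. ∎

Lemma 1 holds however the cell endpoints are assigned. By (5), $x-h_-/3<T<x+h_+/3$, so a run is well defined while it stays regular.

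Next integrate the square of (4) over the new cells, using $\int_0^1p^2=1/5$. The two end cells contribute $O(n^{-5})$. For regular $q^t$ we obtain
$$E^t=\frac{n^4}{720}\sum_i\mu(q_i^t)^2(h_i^t)^5+O\big(\varepsilon+n\|\Delta q^t\|_\infty\big). \tag{7}$$

**Lemma 2** *In the estimation version:*

*(a) A run that stays regular stops.*

*(b) Suppose widths in $(0.9H,1.1H)$ are regular. On the set of triples with both widths in this range, $T$ is nondecreasing for the coordinatewise order.*

*Proof.* (a) A data point can move only to an adjacent cell. At such a point the line of its new cell lies at or above the line of its old cell. It also lies below $f$, by (4), since $p\ge1$ outside $(0,1)$. Reassignment therefore lowers the point's squared residual, except in a tie. In a tie the point lies on the new knot, so it has moved to the cell on its left. Refitting cannot increase the sum of squares. Thus the pair (sum of squares, sum of the points' cell indices) decreases lexicographically whenever the assignment changes. There are finitely many assignments.

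(b) The set of triples is open and convex, so it suffices to increase one coordinate past one data point. By (5), $|T-x|\le H/20$.

Adding a data point $X$ at an end of a cell changes the fitted line by a positive multiple of
$$(f-l)(X)\,\big[1+12(s_X-\tfrac12)(s-\tfrac12)+O(\varepsilon)\big].$$
The first factor is positive by (4). Within $H/20$ of $x$, the bracket is positive if $X$ is at the end $x$, and negative if $X$ is at the far end.

Increasing $x_-$ removes a far point from $I_-$. Increasing $x$ transfers a near point from $I_+$ to $I_-$. Increasing $x_+$ adds a far point to $I_+$. Each change raises the decreasing function $l_--l_+$ near $x$, and so moves its zero to the right. ∎

### 2.5 Proof of Theorem 1

By (6), the vector $y_i^t=Y(q_i^t)$ obeys a perturbed heat equation. We bound the perturbation uniformly over a class of partitions, and then show that the run never leaves the class.

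Let $P=\mathrm{Id}+\Delta/6$, with the end values held fixed, and put $\bar y^t=P^ty^0$. The increments of $\bar y^t$ are averages of those of $y^0$. We take $B$ so large that every partition whose $Y$-increments are within a factor 2 of this range is regular. Also $\|\Delta\bar y^t\|_\infty\le Cn^{-2}$, and $\bar y^t$ converges to $y^*$, where $y_i^*=i/n$.

On vectors vanishing at $0$ and $n$ use the norm $\|z\|^2=n^{-1}\sum z_i^2$. The vectors $\sqrt2\sin(\pi ki/n)$, $0<k<n$, form an orthonormal eigenbasis of $\Delta$, with eigenvalues $-4\sin^2(\pi k/2n)$. For $K=1,2,4,\dots$ below $n$, let $\Pi_K$ project onto the modes $K\le k<2K$. For $z$ in its range,
$$\|Pz\|\le\Big(1-\frac{2K^2}{3n^2}\Big)\|z\|,\qquad \|z\|_\infty\le\sqrt{2K}\|z\|,\qquad n\|\nabla z\|_\infty\le CK^{3/2}\|z\|. \tag{8}$$

The bound on $\Delta\bar y^t$ gives $\|\Pi_K(\bar y^t-y^*)\|\le C_1K^{-2}$. Put $\beta_K=1+K^{1/2}n^{-1/4}$. Let $\mathcal K$ be the class of regular partitions $q$ for which $y=Y(q)$ satisfies
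$$\|\Pi_K(y-y^*)\|\le(C_1+1)\beta_KK^{-2}\quad\text{for all }K.$$
Define the sampling force
$$\xi_i(q)=\tfrac16n^2\,Y'(q_i)\big(U(Q_i)-V(Q_{i+1})\big).$$

We use two standard results.

**(F1)** Let $\alpha>1/2$. The sine series on $[0,1]$ whose dyadic blocks have $L_2$ norm at most $K^{-\alpha}$ can be covered by $\exp(C_\alpha r^{-1/\alpha})$ balls of radius $r$ in the supremum norm. This is the Birman–Solomyak entropy bound for Besov balls [14, Theorem 4.3.36].

**(F2)** Consider a class of functions with $|\psi|\le M$ and $\|\psi\|_{L_2}<\sigma$. Let $\mathcal N(r)$ be its $L_2$ bracketing number, and let $\mathcal J=\int_0^\sigma\sqrt{1+\log\mathcal N(r)}\,dr$. For random data, with probability at least $1-e^{-\tau}$,
$$\sup_\psi\Big|\int\psi\,d\nu\Big|\le C\Big(\frac{\mathcal J+\sigma\sqrt\tau}{\sqrt N}+\frac{M(\mathcal J^2/\sigma^2+\tau)}N\Big).$$
This combines [15, Lemma 3.4.2] with Talagrand's inequality in the form given in [16].

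**Lemma 3** *For random data with $N\ge n^{5/2}$, with probability at least $1-ne^{-\sqrt n}$,*
$$\|\Pi_K\xi(q)\|\le C(n^{5/2}/N)^{1/2}\beta_K\quad\text{for all }q\in\mathcal K\text{ and all }K.$$

*Proof.* Split the sine series of $y-y^*$ at $K=\sqrt n$. The low blocks have norm $O(K^{-2})$, and the high blocks have norm $O(n^{-1/4}K^{-3/2})$. By (F1), for $r\le1$ the class $\mathcal K$ has an $(r/n)$-net in the supremum norm whose cardinality has logarithm at most
$$C(n/r)^{1/2}+C(n^{3/4}/r)^{2/3}\le C\sqrt n\,r^{-2/3}.$$

Fix a unit vector $a$ in the range of $\Pi_K$, extended by zero. Then $\langle a,\xi(q)\rangle=n\int\psi_q\,d\nu$, where on $Q_i$
$$\psi_q=\tfrac16\big[a_iY'(q_i)(3s-1)-a_{i-1}Y'(q_{i-1})(2-3s)\big]p(s).$$
Thus $\|\psi_q\|_{L_2}\le C$ and $|\psi_q|\le C\sqrt n$.

Suppose $\|q-\hat q\|_\infty\le r/n$ with $r\le1/(4B)$, and put $a_i^*=\sum_{|j-i|\le2}|a_j|$. On the $i$th cell of $\hat q$, the difference $|\psi_q-\psi_{\hat q}|$ is at most $Ca_i^*$ within $r/n$ of the ends, and at most $Cra_i^*$ elsewhere. This envelope does not depend on $q$, and its $L_2$ norm is $O(\sqrt r)$. Therefore $\log\mathcal N(r)\le C\sqrt n\,r^{-4/3}$ and $\mathcal J\le Cn^{1/4}$.

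Apply (F2) with $\tau=2K+\sqrt n$. Since $n\tau\le CN$, the first term dominates, and
$$\sup_{q\in\mathcal K}|\langle a,\xi(q)\rangle|\le CnN^{-1/2}(n^{1/4}+K^{1/2}).$$
Finally, take a union bound over a $\frac12$-net of at most $5^K$ unit vectors $a$, and over $K$. ∎

Work on the events of (2) and Lemma 3. Then $\|\Pi_K\xi\|\le C\eta\beta_K$ on $\mathcal K$. The same bound holds for equally spaced data, where (3) gives $|\xi_i|\le Cn^2/N$. It also holds for the approximation version, where $\xi=0$. In all three cases $\varepsilon\le Cn^{-3/4}\sqrt{\log n}$.

For $q\in\mathcal K$,
$$\|\Delta q\|\le C(\|\Delta y\|+n^{-2})\le Cn^{-2}\sum_K\beta_K\le Cn^{-7/4}.$$
So the remainders in (6) form a vector of norm at most $Cn^{-2}(\varepsilon n^{1/4}+n\varepsilon^2)\le Cn^{-2}\eta$.

Put $z^t=y^t-\bar y^t$, so that $z^0=0$. If $q^t\in\mathcal K$, then (6) and (8) give
$$\|\Pi_Kz^{t+1}\|\le\Big(1-\frac{2K^2}{3n^2}\Big)\|\Pi_Kz^t\|+\frac{C\eta\beta_K}{n^2}.$$
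Hence, if $q^0,\dots,q^t\in\mathcal K$, then $\|\Pi_Kz^{t+1}\|\le C\eta\beta_KK^{-2}$. By (8),
$$n\|\nabla z^{t+1}\|_\infty\le C\eta\sum_K\big(K^{-1/2}+n^{-1/4}\big)\le C\eta. \tag{9}$$
For small $\eta_0$ these two bounds imply $q^{t+1}\in\mathcal K$. By induction they hold for all $t$.

Both versions satisfy (9) with the same $\bar y^t$, which gives the comparison of widths. The estimation version stops by Lemma 2(a). Since $\bar y^t\to y^*$, its final partition has $n\nabla y_i=1+O(\eta)$. Then (7) gives $E^t=J_*+O(\eta)$. ∎

### 2.6 Proof of Theorem 2

**Equally spaced data.** Round each $q_i^0$ to the multiple $\hat q_i$ of $1/N$ that separates the data in the same way. The cell counts $m_i=N\nabla\hat q_i$ satisfy $|m_{i+1}-m_i|\le2+CN/n^2$. They are integers, so $|m_{i+1}-m_i|\le2$ when $c$ is small.

The residual of $x^2$ fitted on $m_i$ consecutive data points with mean $\bar x$ is $(x-\bar x)^2-(m_i^2-1)/(12N^2)$. For a quadratic target this gives exactly
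$$q_i^1=\hat q_i+\frac{m_{i+1}-m_i}{6N}.$$
Replacing $f$ by its Taylor quadratic at $\hat q_i$ changes the two lines by $O(n^{-3})$ on their cells, and their intersection by $O(n^{-2})$. Hence $|q_i^1-\hat q_i|\le1/(3N)+O(n^{-2})<1/(2N)$. No data point changes cell, and (7) completes this case.

**Random data.** We enclose the run between barriers that the iteration cannot cross.

Extend $f$ slightly beyond $[0,1]$, keeping it $C^4$ with $\mu>0$. Replace the inputs by a Poisson process of intensity $N$ on $\mathbb R$, for which (2) holds on $[-1,2]$ with the same probability. Conditioning on exactly $N$ points in $[0,1]$ recovers the original model, and multiplies failure probabilities by at most $C\sqrt N$.

Fix $0<k<n$. Take $q_k^0$ as the origin and $H_k=\varphi'(k/n)/n$ as the unit of length, and rescale $\nu,U,V$ accordingly. The intensity becomes $m=NH_k$. Put
$$\delta=m^{-1/3},\qquad L=\lfloor1/\delta\rfloor,\qquad\theta=C_0\sqrt{\Lambda/m}.$$
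Here $C_0$ is chosen so that (2) implies $|V(I)|\le\theta$ for $|I|\le2$. Since $\Lambda^{10}=O(m)$ and $m=O(n^{3/2})$,
$$\varepsilon=O(\theta),\qquad\theta\Lambda=o(\delta),\qquad\theta^{3/2}=o(\delta^2),\qquad\delta\Lambda=o(\sqrt\delta). \tag{10}$$
Let $W(I)=V(I)-U(I)=\int_Iw(s)\,d\nu$, where $w(s)=(3-6s)p(s)$. Note that $|w|\le3$ on $[0,1]$.

A barrier is grown from left to right. Its *state* $(x,g)$ consists of the current knot and a nominal width. Given a parameter $0\le\kappa\le\delta^2$, a *step* is defined as follows. Let $\hat g$ be $g$ truncated to $[1-2\sqrt\delta,1+2\sqrt\delta]$. Define the *window* $I^\circ=(x,x+\hat g-\theta]$, and let $\hat V$ be $V(I^\circ)$ truncated to $[-\theta,\theta]$. The new state is
$$x'=x+\hat g+\hat V,\qquad g'=g+W(I^\circ)-\kappa. \tag{11}$$
The window ends no later than $x'$. Successive knots are therefore stopping times when the data are revealed from left to right.

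We will see that lowering $g$ between steps preserves the barrier property. The next lemma shows that the option to lower $g$ can be used to raise it on average.

**Lemma 4** *There are absolute constants $c_0\in(0,1)$ and $C$ such that the following holds for large $n$. Let $|g-1|\le\sqrt\delta$. Consider the two paths of $L$ steps started from $(x,g)$ and from $(x,g-\delta)$. One of them can be selected, using only the data in $(x,x+L/2]$, so that its nominal widths $g_0,\dots,g_L$ satisfy*
$$\mathbb E\,\Gamma\ge c_0,\qquad\mathbb E\,e^{\Omega}\le C,$$
*where $\Gamma=(g_L-g+L\kappa)/\delta$ and $\Omega=\max_i|g_i-g|/\delta$.*

*Proof.* Take $x=0$ and number the paths $r=1,2$ in the order given. Let $G_r$ equal $w(s)$ on each window of path $r$, and zero elsewhere. This function is predictable, so
$$M_r(u)=\int_0^uG_r\,d\nu$$
is a martingale. Its jumps are at most $3/m$, and its predictable quadratic variation is at most $18L/m\le18\delta^2$. Bernstein's inequality for martingales gives $\mathbb E\exp(\sup|M_r|/\delta)\le C$. This proves the bound on $\Omega$ for any selection.

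Define $D(\tau)=\delta^{-1}(M_2-M_1)(\tau/\delta)$. Its jumps are at most $6\delta^2$, and
$$\langle D\rangle_\tau=\delta\int_0^{\tau/\delta}(G_2-G_1)^2\,du\le36\tau .$$
Let $\tau_0=1/300$ and $\mathcal B=\{\sup_{\tau\le\tau_0}|D|<\frac12\}$. Doob's inequality gives $\Pr(\mathcal B)\ge\frac12$. Let $\zeta$ be the first time from $\tau_0$ on at which $D\notin(-\frac32,2)$, or $1.1\tau_0$ if that comes first. Select path 2 exactly on the event
$$\mathcal S=\mathcal B\cap\{D(\zeta)\ge2\}.$$
Then $\Gamma=M_1(\infty)/\delta+\mathbf 1_{\mathcal S}(D(\infty)-1)$. By optional stopping,
$$\mathbb E\,\Gamma=\mathbb E\big[\mathbf 1_{\mathcal S}(D(\zeta)-1)\big]\ge\Pr(\mathcal S).$$
It remains to bound $\Pr(\mathcal S)$ from below.

*The paths move out of phase.* Let $\mathcal A$ be the event that $\sup|M_r|\le\sqrt\delta/2$ for both paths, and that $|\nu(I)|\le m^{-2/5}$ for all intervals $I\subset[0,2L]$ of length at most 2. Then $\Pr(\mathcal A)\to1$. On $\mathcal A$ the nominal widths are never truncated. Also, by (3), each $M_r$ oscillates by $o(\delta)$ on any unit interval.

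Let $Z_i=x_i^{(1)}-x_i^{(2)}$ be the lag between corresponding knots. On $\mathcal A$, while $|Z_i|\le1$,
$$g_i^{(1)}-g_i^{(2)}=\delta\big(1-D(\delta x_i^{(1)})+o(1)\big).$$
All cells have width $1+o(1)$, and the terms $\hat V$ contribute at most $2L\theta=o(1)$ to the lag. By induction on $i$, on $\mathcal A\cap\mathcal B$ and for $\delta x_i^{(1)}\le\zeta$,
$$Z_i=\int_0^{\delta x_i^{(1)}}(1-D)\,d\tau+o(1).$$
Between times $\tau_0$ and $\zeta$, the lag therefore lies in $[\tau_0/5,2\tau_0]$.

Let $\tilde w$ be the 1-periodic extension of $w$. Over a cell of path 1 in this range, the integral of $(G_2-G_1)^2$ equals
$$\int_0^1\big(\tilde w(s+Z_i)-\tilde w(s)\big)^2ds+o(1).$$
The integral is continuous in $Z_i$. It is positive for noninteger $Z_i$, because $\tilde w$ jumps exactly at the integers. Consequently, on $\mathcal A\cap\mathcal B$, if $D$ has not exited by time $1.1\tau_0$, then
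$$\langle D\rangle_\zeta-\langle D\rangle_{\tau_0}\ge s_0$$
for an absolute constant $s_0>0$.

*Path 2 overtakes with positive probability.* For fixed $\lambda>0$ put
$$F=\exp\Big(\lambda\big(D(\zeta)-D(\tau_0)\big)-\tfrac14\lambda^2\big(\langle D\rangle_\zeta-\langle D\rangle_{\tau_0}\big)\Big).$$
Since $e^z-1-z\ge z^2/4$ for $|z|\le1$, for large $n$ the variable $F$ dominates the Poisson exponential martingale of $\lambda D$ started at $\tau_0$. Hence $\mathbb E[F\mathbf 1_{\mathcal B}]\ge\Pr(\mathcal B)$.

On $\mathcal B$ we always have $F\le e^{3\lambda}$. After a downward exit, $F\le e^{-\lambda}$. On $\mathcal A$ with no exit, $F\le e^{3\lambda-\lambda^2s_0/4}$. Fix $\lambda$ so that the last two bounds are at most $\frac12$. Then
$$\Pr(\mathcal B)\le\tfrac12\Pr(\mathcal B)+e^{3\lambda}\big(\Pr(\mathcal S)+o(1)\big).$$
So $\Pr(\mathcal S)\ge c_0:=e^{-3\lambda}/5$ for large $n$. ∎

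From now on put
$$\kappa=c_0\delta^2/4,\qquad R=\lceil b\Lambda/\delta\rceil,\qquad S=c_0b^2\Lambda^2/128,$$
where $b$ is a large absolute constant. Then $\kappa R^2\ge32S$ and $R=O(\sqrt n\,\Lambda)=o(n)$. The hypothesis $N\le cn^{5/2}$ gives
$$1/n\le Cc^{2/3}\kappa. \tag{12}$$

**Lemma 5** *For small $c$ and large $n$, with probability at least $1-2N^{-5}$ there are points $x_{-R}<\dots<x_R$, with spacings $1+o(1)$, such that*
$$\big|x_i-(i+\tfrac12\kappa i^2+S)\big|\le S\quad(|i|\le R),\qquad T(x_{i-1},x_i,x_{i+1})\le x_i\quad(|i|<R).$$

*Proof.* Start at $x_{-R}=-R+\frac12\kappa R^2+S$ with $g=1-\kappa R$. Proceed in blocks of $L$ steps, selected by Lemma 4. When a block begins at index $i$, first replace $g$ by $\min(g,1+\kappa i)$, and abort if $|g-1|>\sqrt\delta$.

Each selection is determined before the last knot of its block. That knot is therefore a stopping time, and the next block sees a fresh Poisson process.

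Let $d_j=(1+\kappa i-g)/\delta\ge0$ be the deficit at the start of block $j$, so that $d_0=0$. Since $2L\kappa/\delta\le c_0/2$,
$$d_{j+1}\le\max(0,\ d_j+c_0/2-\Gamma_j).$$
By Lemma 4 and $|\Gamma_j|\le\Omega_j+1$, there is an absolute $\lambda'>0$ with $\mathbb E[e^{\lambda'(c_0/2-\Gamma_j)}\mid\text{past}]\le1$. Freezing $d_j$ after an abort, we get
$$\mathbb E\,e^{\lambda'd_{j+1}}\le\mathbb E\,e^{\lambda'd_j}+1.$$

There are $O(b\Lambda)$ blocks. By Markov's inequality, with probability at least $1-N^{-5}$ all $d_j$ and $\Omega_j$ are bounded by an absolute multiple of $\Lambda$. By (10), no abort then occurs and no nominal width is truncated. The value $g_i$ used in the step from $x_i$ satisfies
$$|g_i-1-\kappa i|\le C_2\delta\Lambda,$$
with $C_2$ independent of $b$. Summing (11) shows that $x_i$ differs from $i+\frac12\kappa i^2+S$ by at most $2R(C_2\delta\Lambda+\theta+\kappa)\le3C_2b\Lambda^2$. This is at most $S$ when $b$ is large.

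Now assume also (2). Write $I_i=(x_i,x_{i+1}]$, with window $I_i^\circ$. Then $|I_i|=g_i+V(I_i^\circ)=1+O(\delta\Lambda)$. All adjustments of $g$ were downward, so
$$|I_i|-|I_{i-1}|+U(I_{i-1}^\circ)-V(I_i^\circ)=g_i-g_{i-1}-W(I_{i-1}^\circ)\le-\kappa .$$

Replacing a window by its cell changes $U$ and $V$ by $O(\theta^{3/2})$. Indeed, on the window the integrand changes by $O(\theta)$ in supremum and variation, which contributes $O(\theta^2)$ by (3). The rest of the cell has length at most $2\theta$, and contributes $O(\theta^{3/2})$ by (2) and (3).

Thus (5), in the present units, gives
$$6\big(T(x_{i-1},x_i,x_{i+1})-x_i\big)\le-\kappa+O\big(1/n+\theta^{3/2}+\theta\delta\Lambda\big).$$
This is negative by (10) and (12). ∎

**Confinement of the run.** In the present units the initial knot $q^0_{k+i}$ lies at $i+O(i^2/n)$. By (12) this is within $\kappa i^2/4$ of $i$. Return to the original units, and put $u_{k,i}=q_k^0+H_kx_i$. Whenever the indices lie in $[0,n]$,
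$$u_{k,i}\ge q_{k+i}^0,\qquad u_{k,0}\le q_k^0+2SH_k,\qquad u_{k,\pm R}\ge q_{k\pm R}^0+8SH_k. \tag{13}$$
Here $R$ depends on $k$, but $S$ does not.

The construction did not use the sign of $f'$ or the endpoint convention for cells. Reflection $x\mapsto1-x$ therefore supplies corresponding lower barriers. All $2(n-1)$ barriers exist, and (2) holds, with probability at least $1-1/n$, even after conditioning on the sample size.

We prove two statements together by induction on $t$:

* the knots of $q^t$ respect all the barriers;
* $n|h_i^t-h_i^0|\le C/\Lambda$ for all $i$.

Both hold at $t=0$. Suppose they hold through time $t$.

Since $R=o(n)$, the widths of $q^t$ within the index range of barrier $k$ are $(1+o(1))H_k$. So are the spacings of that barrier. Lemmas 2(b) and 5 give $q_{k+i}^{t+1}\le u_{k,i}$ for $|i|<R$; for the fixed knots $0$ and $n$ this follows from (13).

In particular, $q_k^{t+1}\le q_k^0+2SH_k$ for every $k$. Apply this at the indices $k\pm R$, where $H_{k\pm R}=(1+o(1))H_k$. The last inequality in (13) shows that the ends of barrier $k$ are respected too. Lower barriers are treated in the same way. This proves the first statement, and shows that $v^{t+1}=q^{t+1}-q^0$ satisfies
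$$\|v^{t+1}\|_\infty\le C\Lambda^2/n. \tag{14}$$

For the widths, (5) gives $v^{j+1}=Pv^j+O(\varepsilon/n)$ for $j\le t$. Under odd periodic extension, $P^r$ is convolution with the $r$-fold convolution of $(\frac16,\frac23,\frac16)$. That kernel is unimodal with maximum $O((r+1)^{-1/2})$, so
$$\|\nabla P^rv\|_\infty\le C(r+1)^{-1/2}\|v\|_\infty .$$
Unroll the recursion for $r=\lceil\Lambda^2/\varepsilon\rceil$ steps, or back to $v^0=0$ if that comes first. Using (14) at the earlier time,
$$n\|\nabla v^{t+1}\|_\infty\le C\big(\Lambda^2r^{-1/2}+\varepsilon r^{1/2}\big)\le C\Lambda\sqrt\varepsilon\le C/\Lambda,$$
because $\varepsilon=O(\Lambda^{-9/2})$. This closes the induction.

The run stays regular, so it is well defined and stops by Lemma 2(a). The displacement bound is (14). The bound on the widths and (7) give $E^t=J(\varphi)+O(1/\log n)$. ∎

## 3 Conclusion

For smooth uniformly convex targets, noiseless data and smooth initial partitions, GI needs far more data to move its knots than to fit its lines. The threshold is of order $n^{5/2}$ for random inputs and $n^2$ for equally spaced inputs. Between $n\log^{10}n$ samples and the threshold, the initialization determines the leading term of the error. In that range it pays to start from knots with density proportional to $(f'')^{2/5}$.

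The results are asymptotic and make no quantitative prediction for the nine cell experiments of [1]. We have not determined the limiting error when $N/n^{5/2}$ tends to an intermediate constant. Output noise, inflection points and higher dimensions also remain open, since the order preservation of Lemma 2 need not hold there.
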